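\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hI}{\hat{I}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks[1]

\title{Limits of Change Rate Estimation in Open-Loop Web Page Crawling: $\pi^2/6$ and a Zero of the Zeta Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A search engine needs to know how fast a web page changes, but an access only reveals whether the page has changed since the previous one. For Poisson changes and Poisson accesses, Avrachenkov, Patil and Thoppe \cite{APT20} gave an online estimator whose expected error after $k$ accesses is $O(k^{-1/2}).$ We ask by what factor the number of accesses can be cut if the same asymptotic error is to be kept at every change rate. We allow any estimator and any open-loop schedule, i.e., any choice of access times that does not react to the observations.

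We show that the best factor is $1.6449340668\ldots$ It falls short of $\pi^2/6$ by an amount between $10^{-39}$ and $4\cdot10^{-11}.$ The value $\pi^2/6$ comes from an integral of Fisher's, and we construct a schedule and an online estimator that match it to ten decimal places. The first nontrivial zero of the Riemann zeta function prevents any open-loop scheme from reaching it. As a consequence, an exactly optimal schedule with iid intervals must draw them from a discrete set.
\end{abstract}

\section{Introduction}
A search engine answers queries from its own copies of web pages, and a crawler keeps these copies fresh by revisiting the originals. Since bandwidth is scarce, the visits have to be shared out with care. Azar et al.\ \cite{Azar} showed how to do so when each page changes according to a Poisson process with a known rate. These rates have to be estimated, and the data for doing so are meagre: one bit per access.

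Cho and Garcia-Molina \cite{Cho} studied maximum likelihood estimation (MLE) from such bits, and Upadhyay et al.\ \cite{Upadhyay} gave confidence intervals for a moment matching estimator. Avrachenkov, Patil and Thoppe \cite{APT20} then observed that Poisson access times permit much simpler online rules. Their estimator based on the Law of Large Numbers (LLN) has expected error $O(k^{-1/2}).$ For their Stochastic Approximation (SA) estimator they proved a slower rate, and in \cite{APT22} they added a version with momentum. In their experiments these rules perform about as well as MLE. Neither paper gives a lower bound.

This raises the question of how much room is left. The exponent $1/2$ is the usual parametric one, so the real issue is the constant, which determines the number of accesses needed. At any one change rate, the constant is easily improved by tuning the schedule to that rate. The rate is unknown, however. We therefore look for a scheme that beats the LLN estimator at all rates at once.

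This is a problem of experimental design, and the closest earlier work is Fisher's analysis of dilution series \cite{Fisher}, which have the same likelihood as our bits. Fisher found that the information carried by one observation, integrated over the logarithmic scale, equals $\pi^2/6.$ Numerical methods for designing such experiments are given in \cite{ZZ}. Braess and Dette \cite{BD} show, for a range of nonlinear models, that maximin designs need ever more support points as the parameter range widens, and they note that such designs are rarely explicit. For one-bit measurements of a symmetric location family, Kipnis and Duchi \cite{KD} express the accuracy of non-adaptive thresholds through their distribution and show that it cannot be optimal at all parameter values. As far as we know, the best bound for our question that can be drawn from this literature is Fisher's $\pi^2/6,$ and it was not known how closely it can be approached.

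Our contributions are the following. First, we prove that every open-loop scheme stays below $\pi^2/6$ by an explicit margin. The obstruction is the zero of $\zeta$ at $\frac12+14.13\ldots\ii.$ Second, we construct a scheme that comes within $4\cdot10^{-11}$ of $\pi^2/6.$ It needs $39\%$ fewer accesses than the LLN estimator for the same asymptotic error, whatever the change rate. Finally, we show that the optimum is attained, and that the iid schedules attaining it are discrete. None of this assumes the Riemann hypothesis.

Section~\ref{sec:setup} states the problem and describes our scheme. Section~\ref{sec:main} contains the proofs and a comparison with the existing estimators. Section~\ref{sec:end} lists some open questions.

\section{Setup, Goal, and Key Contributions}\label{sec:setup}

\noindent\textbf{Setup}: A page changes at the points of a Poisson process with unknown rate $\Delta\in(0,\infty).$ It is accessed at time $0$ and then after successive intervals $\tau_1,\ldots,\tau_k>0.$ The indicator $I_j$ equals $1$ if the page changed during the $j$-th interval. Thus, given the intervals, the $I_j$ are independent and $\Pr\{I_j=0\}=e^{-\Delta\tau_j}.$ We write $\hI_k=I_1+\cdots+I_k.$

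An \emph{open-loop scheme} specifies two things for each $k.$ One is the law of $(\tau_1,\ldots,\tau_k).$ These intervals are independent of the page and their law does not involve $\Delta.$ Otherwise they are arbitrary: they may be deterministic or dependent, and they may be chosen afresh for each $k.$ The other is an estimate $z_k,$ which may be any measurable, possibly randomised, function of $(\tau_j,I_j)_{j\le k}.$ As in \cite{APT20}, we use the expected absolute error, and we put
\[
v(\Delta)=\frac{\pi}{2}\,\limsup_{k\to\infty}\,k\,\big(\E_\Delta|z_k-\Delta|\big)^2 .
\]
The factor $\pi/2$ makes $v$ equal to the asymptotic variance when the scaled errors are asymptotically normal and uniformly integrable.

The benchmark is the LLN estimator of \cite{APT20} with $\alpha_k\equiv1.$ Its intervals are iid exponential with rate $p,$ and its estimate is $x_k=p\hI_k/(k+1-\hI_k).$ The $I_j$ are then iid with mean $\Delta/(\Delta+p).$ The delta method gives
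\[
v_{\rm LLN}(\Delta)=\Delta(\Delta+p)^2/p,
\]
where uniform integrability follows from Hoeffding's inequality and $0\le x_k\le pk.$ We choose the unit of time so that $p=1.$\\[-1ex]

\noindent\textbf{Goal}: Say that a scheme has \emph{gain} $c>0$ if
\[
v(\Delta)\le v_{\rm LLN}(\Delta)/c\qquad\text{for all }\Delta>0.
\]
Asymptotically, such a scheme does with $k/c$ accesses what the LLN estimator does with $k.$ Find the supremum $c^*$ of the gains of open-loop schemes.\\[-1ex]

\noindent\textbf{Key Contributions}: Let $\cM$ be the set of positive measures on $(0,\infty)$ of mass at most $1.$ For $m\in\cM,$ define
\[
\beta(y)=\frac{y}{e^y-1},\qquad J_m(\Delta)=\int\tau\beta(\Delta\tau)\,m(d\tau),\qquad h(\Delta)=\frac1{(1+\Delta)^2},
\]
with $\beta(0)=1.$ If $\tau$ has law $m,$ then $J_m(\Delta)/\Delta$ is the Fisher information of $(\tau,I).$ Also, $v_{\rm LLN}(\Delta)=\Delta/h(\Delta).$ Our scheme has two parts.
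\begin{itemize}
\item \emph{Schedule}: Let $\xi(s)=(s-1)\pi^{-s/2}\Gamma(1+s/2)\zeta(s)$ be Riemann's xi function. Put $X(w)=\xi(\frac12+w)/\xi(\frac12),$ which is even, and expand $1/X(w)=\sum_{j\ge0}b_jw^{2j}$ at the origin. Define
\begin{equation}\label{eq:f}
\begin{gathered}
f_0(\tau)=\int_0^\infty\lambda^4e^{-\lambda\tau-\pi\lambda^2}d\lambda,\qquad F(u)=e^{5u/2}f_0(e^u),\\
f(e^u)=e^{-5u/2}\sum_{j=0}^{19}b_jF^{(2j)}(u).
\end{gathered}
\end{equation}
The intervals are iid with density proportional to $f.$

\item \emph{Estimator}: For iid intervals with law $m,$ let $L(\theta)=\int e^{-\theta\tau}m(d\tau).$ Let $\theta_k$ be the number $L^{-1}\big((k+1-\hI_k)/(k+2)\big),$ clipped to $[1/(k+1),\log(k+3)].$ For $k\ge0$ and any $z_0,$ set
\begin{equation}\label{eq:est}
z_{k+1}=z_k+\frac1{k+1}\left[\theta_k+\frac{\theta_k\,S(\theta_k;\tau_{k+1},I_{k+1})}{J_m(\theta_k)}-z_k\right],
\end{equation}
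where $S(\theta;\tau,I)=I\tau/(e^{\theta\tau}-1)-(1-I)\tau.$
\end{itemize}
The estimator is online: it stores only $k,$ $\hI_k$ and $z_k,$ and $L^{-1}$ and $J_m$ are fixed functions of one variable.

Our main results are these.
\begin{enumerate}
\item $c^*<\pi^2/6-10^{-39}$ (Theorem~\ref{thm:lower}).
\item The function $f$ is positive, and the above scheme has gain $\pi^2/6-4\cdot10^{-11}$ (Theorem~\ref{thm:upper}).
\item Some scheme with iid intervals has gain exactly $c^*.$ In every such scheme, the law of the intervals is discrete and has infinitely many atoms (Theorem~\ref{thm:discrete}).
\end{enumerate}
Since $\pi^2/6=1.644934066848\ldots,$ the first two give $c^*=1.6449340668\ldots$

\section{Limits of change rate estimation}\label{sec:main}
We first reduce the problem to the inequality $J_m\ge ch.$ We then study this inequality from both sides and describe its extremal measures. The section ends with the implications for the existing estimators.

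\subsection{Achievable Errors}
We shall use three properties of $J_m.$ First, $\tau\beta(\Delta\tau)$ vanishes as $\tau\to0$ and as $\tau\to\infty.$ Hence $m\mapsto J_m(\Delta)$ is continuous in the vague topology, in which $\cM$ is compact and metrisable. Second,
\begin{equation}\label{eq:analytic}
|\beta(zy)|\le\frac{|z|}{\Re z}\,\beta(y\Re z)\qquad(y>0,\ \Re z>0),
\end{equation}
so $J_m$ is analytic in the right half-plane. Third, we have Fisher's identity
\begin{equation}\label{eq:fisher}
\int_0^\infty J_m(\Delta)\,d\Delta=m\big((0,\infty)\big)\int_0^\infty\beta(y)\,dy=\frac{\pi^2}6\,m\big((0,\infty)\big).
\end{equation}

The next result is proved by standard methods. The first statement is an almost everywhere information bound \cite[Chapter~8]{vdV}, which we obtain by the testing argument of Ziv and Zakai \cite{ZivZakai}. The second is a recursive one-step construction, in the spirit of \cite{Fabian}. We give the details since our schedules are not assumed to be regular in any way.

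\begin{theorem}\label{thm:reduce}
The following statements hold.
\begin{enumerate}
\item For every open-loop scheme, there is an $m\in\cM$ such that $v(\Delta)\ge\Delta/J_m(\Delta)$ for almost every $\Delta.$ If all the intervals have one fixed law, then $m$ can be taken to be that law.
\item For iid intervals with any law $m,$ the estimator \eqref{eq:est} has $v(\Delta)=\Delta/J_m(\Delta)$ for every $\Delta.$
\end{enumerate}
Consequently,
\begin{equation}\label{eq:LP}
c^*=\sup\{c:\ J_m\ge ch\text{ on }(0,\infty)\text{ for some }m\in\cM\}.
\end{equation}
\end{theorem}

\begin{proof}
The function $S$ is the derivative in $\theta$ of the log-likelihood of one bit. At $\theta=\Delta,$
\[
\E[S\mid\tau]=0,\qquad \E[S^2\mid\tau]=-\E[\partial_\theta S\mid\tau]=\frac{\tau^2}{e^{\Delta\tau}-1}.
\]
Moreover, for an absolute constant $C,$ for $l=0,1,2,$ and for $n\ge1,$
\begin{equation}\label{eq:score}
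|\partial_\theta^lS|\le C\theta^{-l-1}+(1-I)\tau,\qquad \E[(1-I)\tau^n\mid\tau]=\tau^ne^{-\Delta\tau}\le n!/\Delta^n.
\end{equation}
So, for $\theta$ near $\Delta,$ each moment of these derivatives is bounded uniformly in $\tau.$

We begin with Statement (1). Fix $\Delta,u>0$ and put $\Delta_k=\Delta+2u/\sqrt k.$ For deterministic intervals, let $\omega_k=k^{-1}\sum_j\tau_j^2/(e^{\Delta\tau_j}-1),$ and let $\Lambda_k$ be the log-likelihood ratio of $\Delta_k$ to $\Delta.$ The smallest possible sum of the two error probabilities of a test between these rates is $T_k=\E_\Delta\min\{1,e^{\Lambda_k}\}.$ By \eqref{eq:score}, Taylor's formula and Chebyshev's inequality, every sequence of interval vectors satisfies
\[
\Lambda_k=\frac{2u}{\sqrt k}\sum_{j\le k}S(\Delta;\tau_j,I_j)-2u^2\omega_k+o_P(1).
\]
Along a subsequence on which $\omega_k\to\omega,$ this converges in law to $N(-2u^2\omega,4u^2\omega).$ Here we use Lyapunov's central limit theorem if $\omega>0$ and Chebyshev's inequality if $\omega=0.$ Then $T_k\to2\Phi(-u\sqrt\omega),$ where $\Phi$ is the standard normal distribution function. As $\omega_k$ is bounded, it follows that $T_k-2\Phi(-u\sqrt{\omega_k})\to0$ uniformly over all interval vectors.

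Now take any scheme, and let $m_k$ be the average of the laws of $\tau_1,\ldots,\tau_k.$ Pass to a subsequence on which $m_k\to m\in\cM$ vaguely. It does not depend on $\Delta$ or $u,$ and along it $\E\omega_k\to\omega(\Delta):=J_m(\Delta)/\Delta.$ The function $\omega\mapsto\Phi(-u\sqrt\omega)$ is convex. By conditioning on the intervals and using Jensen's inequality, we get
\begin{equation}\label{eq:test}
\liminf_k\Big[{\Pr}_\Delta\big\{\sqrt k(z_k-\Delta)>u\big\}+{\Pr}_{\Delta_k}\big\{\sqrt k(z_k-\Delta_k)\le-u\big\}\Big]\ge2\Phi\big(-u\sqrt{\omega(\Delta)}\big),
\end{equation}
because the two events are complementary.

Integrate over $\Delta$ in a bounded Borel set $B.$ The symmetric difference of $B$ and $B+2u/\sqrt k$ has measure tending to $0.$ So Fatou's lemma gives
\[
\liminf_k\int_B{\Pr}_\Delta\big\{\sqrt k|z_k-\Delta|\ge u\big\}\,d\Delta\ge\int_B2\Phi\big(-u\sqrt{\omega(\Delta)}\big)\,d\Delta.
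\]
Next, integrate over $u\in(0,U),$ and apply the reverse Fatou lemma to the bounded functions $\Delta\mapsto\E_\Delta\min\{\sqrt k|z_k-\Delta|,U\}.$ This yields
\[
\int_B\sqrt{2v(\Delta)/\pi}\,d\Delta\ge\int_B\int_0^U2\Phi\big(-u\sqrt{\omega(\Delta)}\big)\,du\,d\Delta.
\]
Since $B$ and $U$ are arbitrary and $\int_0^\infty2\Phi(-u\sqrt\omega)\,du=\sqrt{2/(\pi\omega)},$ Statement (1) follows.

We turn to Statement (2). The function $\omega(\theta)=J_m(\theta)/\theta$ is positive and smooth. For a fresh observation $(\tau,I),$ let $Y(\theta)=\theta-\Delta+S(\theta;\tau,I)/\omega(\theta)$ and $d(\theta)=\E Y(\theta).$ By \eqref{eq:score},
\[
\E S(\theta;\tau,I)=-\omega(\Delta)(\theta-\Delta)+O\big((\theta-\Delta)^2\big)\qquad(\theta\to\Delta).
\]
Hence $d(\theta)=O((\theta-\Delta)^2).$ By \eqref{eq:score} again, $\operatorname{Var}Y(\theta)\to1/\omega(\Delta)$ and $\E Y(\theta)^4=O(1)$ as $\theta\to\Delta.$

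On the whole clipping range at step $k,$ the moment $\E Y(\theta)^4$ is at most polynomial in $k.$ This is because $\omega(\theta)\ge e^{-t\theta}\int_{(0,t]}\tau^2\,m(d\tau)$ for every $t.$ On the other hand, $L^{-1}$ is smooth on $(0,1),$ and the variables $1-I_j$ are iid with mean $L(\Delta).$ By Hoeffding's inequality, $\theta_k$ lies outside any fixed neighbourhood of $\Delta$ with exponentially small probability, and $\E(\theta_k-\Delta)^2=O(1/k).$ Therefore $\E|d(\theta_k)|=O(1/k).$

Unrolling \eqref{eq:est} gives $k(z_k-\Delta)=\sum_{j<k}d(\theta_j)+M_k.$ The sum is $O(\log k)$ in $L^1.$ The process $M_k$ is a martingale whose increments have bounded fourth moments and whose conditional variances converge a.s.\ to $1/\omega(\Delta).$ So $M_k/\sqrt k$ is bounded in $L^2$ and, by the martingale central limit theorem, converges in law to $N(0,1/\omega(\Delta)).$ This proves Statement (2).

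Finally, \eqref{eq:LP} follows from the two statements and the continuity of $J_m$ and $h.$
\end{proof}

Since $\int_0^\infty h=1,$ relations \eqref{eq:fisher} and \eqref{eq:LP} give $c^*\le\pi^2/6.$ This is not an artefact of extreme change rates. If the gain is required only for $\Delta\in[1/K,K],$ where $K>1,$ integrating over that range bounds it by $\frac{\pi^2}6\cdot\frac{K+1}{K-1}.$

\subsection{Lower Bound}
We need the following classical facts.
\begin{enumerate}[(Z1)]
\item For $\Re s>1,$ we have $\int_0^\infty\beta(y)y^{s-2}dy=\Gamma(s)\zeta(s).$ For $0<\Re s<1,$ the same holds with $\beta-1$ in place of $\beta$ \cite[\S\S2.4, 2.7]{Titchmarsh}.
\item Write the zeros of the entire function $\xi,$ with multiplicity, as $\frac12\pm\ii\gamma$ with $\Re\gamma>0.$ Then $|\Im\gamma|\le\frac12,$ and \cite[Chapters~2, 3]{Edwards}
\[
X(w)=\prod_\gamma\Big(1+\frac{w^2}{\gamma^2}\Big),\qquad\sum_\gamma\frac1{\gamma^2+1/4}=0.02309\ldots
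\]
\item The first zero, $\gamma_1=14.134\ldots,$ is real and simple. All others have $\Re\gamma>21$ \cite[Chapter~6]{Edwards}.
\item There is a positive random variable $W$ with $\E W^s=2\xi(s)$ for all complex $s$ \cite{BPY}. Hence $|X(w)|\le X(\Re w).$
\end{enumerate}
The counterpart of (Z1) for $h$ is the beta integral
\begin{equation}\label{eq:H}
\int_0^\infty h(y)y^{s-2}dy=H(s):=\Gamma(s-1)\Gamma(3-s)=\frac{\pi(s-2)}{\sin\pi s}\qquad(1<\Re s<3).
\end{equation}
Integration by parts shows that, for $0<\Re s<1,$ the same holds with $h-1$ in place of $h.$

A gain of $\pi^2/6$ would force $J_m$ to be a multiple of $h.$ At a nontrivial zero of $\zeta,$ the transform of every dilate of $\beta$ vanishes, whereas $H$ does not. (That zeros of $\zeta$ annihilate the dilates of such a kernel is the idea behind Salem's criterion for the Riemann hypothesis \cite{Salem}.) However, the test function $y^{s-2}$ is unbounded near $0,$ and $m$ may have a heavy tail. We therefore modify the test function near $0$ and use a second one to control the resulting error.

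\begin{theorem}\label{thm:lower}
If an open-loop scheme has gain $c,$ then $c\le\pi^2/6-2\cdot10^{-39}.$
\end{theorem}

\begin{proof}
We may assume that $c\ge1.$ By Theorem~\ref{thm:reduce}, $J_m\ge ch$ for some $m\in\cM.$ By \eqref{eq:fisher}, the non-negative function $J_m-ch$ has integral at most $\varepsilon:=\pi^2/6-c.$ Write $g_t(x)=tg(tx)$ and $\langle g,q\rangle=\int_0^\infty g(x)q(x)\,dx.$ For $\delta>0$ and any bounded measurable $q,$ integrating $J_m-ch$ against $q(\Delta/\delta)$ gives
\begin{equation}\label{eq:basic}
\Big|\int\langle\beta_{\delta\tau},q\rangle\,m(d\tau)-c\,\langle h_\delta,q\rangle\Big|\le\varepsilon\sup|q|.
\end{equation}
We also need bounds on second derivatives. We have $\beta''(2r)=(r\cosh r-\sinh r)/(2\sinh^3r).$ The numerator equals $\int_0^rt\sinh t\,dt,$ so it lies between $r^3/3$ and $(\sinh^3r)/3.$ Hence
\begin{equation}\label{eq:second}
0\le\beta''\le\tfrac16\ \text{ and }\ 0\le h''\le6\ \text{ on }[0,\infty),\qquad\beta''\ge\tfrac1{10}\ \text{ on }[0,2].
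\end{equation}

\emph{First test function.} Let $\psi(x)=x^2(1-x)^2,$ so that $\int_0^1\psi=1/30.$ Let $q_1=\psi''$ on $[0,1]$ and $q_1=0$ elsewhere. Then $|q_1|\le2.$ Two integrations by parts give $\langle g,q_1\rangle=\int_0^1\psi g''.$ In particular, $\langle h_\delta,q_1\rangle\le\delta^3/5$ and
\[
G(t):=\langle\beta_t,q_1\rangle=\int_0^ty^2(1-y/t)^2\beta''(y)\,dy.
\]
The function $G$ is increasing, so \eqref{eq:second} gives $G(t)\ge\min\{t,2\}^3/300.$ From \eqref{eq:basic},
\begin{equation}\label{eq:tail}
\int G(\delta\tau)\,m(d\tau)\le c\delta^3/5+2\varepsilon.
\end{equation}

\emph{Second test function.} Let $\rho=\frac12+\ii\gamma_1$ and
\[
q_2(x)=\frac{4-6x}{\rho-1}+\frac{12x-6}{\rho}\quad(0\le x\le1),\qquad q_2(x)=x^{\rho-2}\quad(x>1).
\]
Then $|q_2|\le1,$ $\int_0^\infty q_2=0,$ and $\int_0^1x\,(q_2(x)-x^{\rho-2})\,dx=0.$ For $g=\beta_t$ or $g=h_\delta,$ it follows that
\[
\langle g,q_2\rangle=\int_0^\infty\big(g(x)-g(0)\big)x^{\rho-2}dx+\int_0^1\big(g(x)-g(0)-g'(0)x\big)\big(q_2(x)-x^{\rho-2}\big)dx.
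\]
The second integral has modulus at most $\frac12\sup|g''|\int_0^1(x^2+x^{1/2})\,dx=\frac12\sup|g''|.$

For $g=\beta_t,$ the first integral is $t^{2-\rho}\Gamma(\rho)\zeta(\rho)=0.$ Together with the trivial bound $|\langle\beta_t,q_2\rangle|\le\pi^2/6,$ this gives
\begin{equation}\label{eq:q2beta}
|\langle\beta_t,q_2\rangle|\le\min\{t^3/12,\ \pi^2/6\}\le62\,G(t).
\end{equation}
For $g=h_\delta,$ the first integral is $\delta^{2-\rho}H(\rho).$ Thus
\begin{equation}\label{eq:q2h}
|\langle h_\delta,q_2\rangle|\ge\kappa\delta^{3/2}-3\delta^3,\qquad\kappa:=|H(\rho)|=\frac{\pi|\rho-2|}{\cosh\pi\gamma_1}>4\cdot10^{-18}.
\end{equation}

Now use \eqref{eq:basic} with $q=q_2,$ followed by \eqref{eq:q2h}, \eqref{eq:q2beta} and \eqref{eq:tail}. We get
\[
c\,(\kappa\delta^{3/2}-3\delta^3)\le\varepsilon+62\,(c\delta^3/5+2\varepsilon),
\]
whence $125\,\varepsilon\ge c\,(\kappa\delta^{3/2}-16\delta^3).$ The choice $\delta^{3/2}=\kappa/32$ yields $\varepsilon\ge\kappa^2/8000>2\cdot10^{-39}.$
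\end{proof}

\subsection{A Near-Optimal Schedule}
We first explain the form of \eqref{eq:f}. By (Z1),
\begin{equation}\label{eq:mellin}
\int_0^\infty J_m(\Delta)\Delta^{s-2}d\Delta=\Gamma(s)\zeta(s)\int\tau^{2-s}\,m(d\tau)
\end{equation}
whenever $\Re s>1$ and the last integral converges absolutely. For this to be a multiple of $H(s),$ the last integral would have to be a multiple of
\[
\Gamma(3-s)\,\pi^{-s/2}\,\Gamma(1+s/2)\big/\xi(s).
\]
Up to a constant, the numerator is the transform of the positive function $f_0.$ Division by $\xi$ is a deconvolution, and by Theorem~\ref{thm:lower} it cannot preserve positivity. We therefore replace $1/\xi$ by a Taylor polynomial, which acts as a differential operator, as in the inversion theory of Hirschman and Widder \cite{HW}. The task is to show that one degree is low enough for positivity and high enough for accuracy.

\begin{theorem}\label{thm:upper}
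Consider the functions in \eqref{eq:f}.
\begin{enumerate}
\item We have $|f-f_0|\le0.9f_0$ on $(0,\infty).$ In particular, $f$ is positive and integrable.
\item If $m$ is the probability measure with density proportional to $f,$ then
\[
\Big|\frac{J_m(\Delta)}{h(\Delta)}-\frac{\pi^2}6\Big|\le4\cdot10^{-11}\qquad\text{for all }\Delta>0.
\]
\end{enumerate}
Consequently, iid intervals with law $m$ and the estimator \eqref{eq:est} have gain $\pi^2/6-4\cdot10^{-11}.$
\end{theorem}

\begin{proof}
We start with the coefficients $b_j.$ By (Z2) and (Z3), every $\gamma$ satisfies
\[
\Re\frac1{\gamma^2+1/4}\ge\frac{|\gamma|^2-1/4}{(|\gamma|^2+1/4)^2}\ge\frac{0.99}{|\gamma|^2}.
\]
Hence $\sum|\gamma|^{-2}<0.024.$ Since $199<\gamma_1^2<200,$ the zeros other than $\gamma_1$ contribute less than $0.019$ to this sum. For $l\ge1,$ the sum $\sum|\gamma|^{-2l}$ is therefore at most $5\cdot196^{-l},$ and also at most $199^{-l}+9\cdot441^{-l}.$ Now
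\[
\frac1{X(w)}=\exp\Big(\sum_{l\ge1}\frac{(-w^2)^l}{l}\sum_\gamma\gamma^{-2l}\Big).
\]
So $\sum_j|b_j|t^j$ is dominated, coefficient by coefficient, by both $(1-t/196)^{-5}$ and $(1-t/199)^{-1}(1-t/441)^{-9}.$ This gives
\begin{equation}\label{eq:b}
|b_j|\le\binom{j+4}{4}14^{-2j},\qquad\sum_{j\ge0}|b_j|\,14^{2j}\le\frac{199}3\Big(\frac95\Big)^9<13200.
\end{equation}

For Statement (1), since $b_0=1,$ we must show that $\sum_{j=1}^{19}|b_jF^{(2j)}|\le0.9F.$ Let $\tau=e^u.$ Differentiating under the integral sign gives
\[
F''(u)/F(u)=25/4+\E[Z^2-6Z],
\]
where $Z>0$ has density proportional to $z^4e^{-z-\pi z^2/\tau^2}.$ Integration by parts shows that $\E Z^2\le6\E Z,$ and clearly $Z^2-6Z\ge-9.$ Hence $|F''|\le\frac{25}4F.$

The higher derivatives are handled by Cauchy's estimate, as $F$ is entire. Let $|y|\le1.8$ and $a=\cos(2y/3).$ In the integral for $f_0(\tau e^{\ii y}),$ rotate the path by the angle $-y/3.$ This is allowed because $|y|/3<\pi/4.$ Since $0<a\le1,$ we obtain
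\[
|f_0(\tau e^{\ii y})|\le\int_0^\infty\lambda^4e^{-a\lambda\tau-a\pi\lambda^2}d\lambda\le\int_0^\infty\lambda^4e^{-a\lambda\tau-\pi(a\lambda)^2}d\lambda=a^{-5}f_0(\tau).
\]
As $-t^{-2}\log\cos t$ increases on $(0,\pi/2),$ checking $y=1.8$ shows that $a^{-5}\le e^{1.6y^2}.$ Next, $f_0$ is decreasing, while $\tau^5f_0(\tau)=\int_0^\infty z^4e^{-z-\pi z^2/\tau^2}dz$ is increasing, and both are bounded. So $F(u+x)\le e^{5|x|/2}F(u)$ for real $x,$ and $F(u)=O(e^{-5|u|/2}).$ On the circle $x^2+y^2=1.8^2,$ it follows that
\[
|F(u+x+\ii y)|\le e^{2.5|x|+1.6(3.24-x^2)}F(u)\le480\,F(u).
\]
Cauchy's estimate gives $|F^{(l)}|\le480\,l!\,1.8^{-l}F$ for every $l.$ With \eqref{eq:b}, this yields
\[
|b_jF^{(2j)}|\le480\,a_jF,\qquad a_j:=\binom{j+4}4\frac{(2j)!}{25.2^{2j}}.
\]
Direct evaluation gives $a_2<9\cdot10^{-4},$ $a_3<10^{-4},$ $a_4<2\cdot10^{-5}$ and $a_{19}<3\cdot10^{-5}.$ The ratio $a_{j+1}/a_j=2(j+5)(2j+1)/25.2^2$ increases with $j,$ so $a_j<3\cdot10^{-5}$ for $4\le j\le19.$ Altogether,
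\[
\sum_{j=1}^{19}\frac{|b_jF^{(2j)}|}{F}\le\frac5{196}\cdot\frac{25}4+480\,\big(10^{-3}+16\cdot3\cdot10^{-5}\big)<0.9.
\]
This proves Statement (1).

We turn to Statement (2). Put $w=s-\frac12,$ $P(w)=\sum_{j\le19}b_jw^{2j},$ and $R(w)=X(w)P(w)-1.$ All derivatives of $F$ are $O(e^{-5|u|/2}).$ For $|\Re w|<5/2,$ we may therefore integrate by parts to get
\[
\int_0^\infty\tau^{2-s}f(\tau)\,d\tau=P(w)\int_{-\infty}^\infty e^{-wu}F(u)\,du=\frac{P(w)}{2\pi}\,\Gamma(3-s)\,\pi^{-s/2}\,\Gamma(1+s/2).
\]
By \eqref{eq:mellin} and the definition of $\xi,$ there is a constant $A>0$ such that
\[
\int_0^\infty J_m(\Delta)\Delta^{s-2}d\Delta=A\,H(s)\big(1+R(w)\big)\qquad(1<\Re s<3).
\]
Taking $s=2$ and using \eqref{eq:fisher} shows that $A(1+R(\frac32))=\pi^2/6.$

We now bound $R$ in the strip $|\Re w|\le3.$ There, (Z4) and (Z2) give $|X(w)|\le e^{9\cdot0.024}<1.25.$ For $|w|\le14,$ use $R=-X\sum_{j\ge20}b_jw^{2j}.$ For $|w|\ge14,$ use $|R|\le1+|XP|.$ In both cases, \eqref{eq:b} gives
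\begin{equation}\label{eq:R}
|R(w)|\le17000\,(|w|/14)^{40}.
\end{equation}
In particular, $|R|<10^{-25}$ at the points $\frac12,\frac32,\frac52.$

By \eqref{eq:H} and Mellin inversion,
\[
\frac{J_m(\Delta)}A-h(\Delta)=\frac1{2\pi\ii}\int_{\Re s=2}H(s)R(s-\tfrac12)\,\Delta^{1-s}ds.
\]
The integrand decays exponentially in $|\Im s|,$ so the line can be moved. If $\Delta\le1,$ move it to $\Re s=\frac12.$ If $\Delta>1,$ move it to $\Re s=\frac72.$ We cross exactly one pole of $H,$ at $s=1$ or $s=3$ respectively, and its residue has modulus $1.$ At this pole and on the new line, $|\Delta^{1-s}|\le\min\{1,\Delta^{-2}\}\le4h(\Delta).$ On the new line, with $t=\Im s,$ we also have
\[
|w|\le\sqrt{9+t^2},\qquad|H(s)|=\frac{\pi|s-2|}{\cosh\pi t}\le2\pi\sqrt{9+t^2}\,e^{-\pi|t|}.
\]
Hence, by \eqref{eq:R},
\[
\Big|\frac{J_m(\Delta)}{Ah(\Delta)}-1\Big|\le4\Big(10^{-25}+\frac{34000}{14^{40}}\int_0^\infty(9+t^2)^{41/2}e^{-\pi t}dt\Big).
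\]
Since $\sqrt{9+t^2}\le\max\{5,t+1\},$ the integral is at most $5^{41}/\pi+e^\pi\,41!/\pi^{42}<1.04\cdot10^{30}.$ Also, $14^{40}>7\cdot10^{45}.$ The right side is thus below $2.1\cdot10^{-11}.$ As $|A-\pi^2/6|<10^{-24},$ Statement (2) follows. The last claim is now given by Theorem~\ref{thm:reduce}.
\end{proof}

The saving in accesses is not paid for in time. Letting $\Delta\to0$ in Statement (2) shows that the mean interval is within $4\cdot10^{-11}$ of $\pi^2/6.$ So, up to this precision, the $6k/\pi^2$ accesses of our scheme span the same expected time as the $k$ accesses of the LLN estimator. Also, $f_0$ is proportional to a mixture of exponential densities, and Statement (1) allows $f$ to be sampled from it by rejection.

\subsection{Exactly Optimal Schedules}
The margin in Theorem~\ref{thm:lower} is tiny, but it determines the nature of the optimum: no iid schedule with a density attains it. The proof combines duality with analyticity, an idea familiar from Smith's work on channel capacity \cite{Smith}.

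\begin{theorem}\label{thm:discrete}
Consider schemes whose intervals are iid with a fixed law $m.$
\begin{enumerate}
\item Some such scheme has gain $c^*.$
\item In every such scheme with gain $c^*,$ the support of $m$ is an infinite set with no accumulation point in $(0,\infty).$
\end{enumerate}
\end{theorem}

\begin{proof}
By compactness of $\cM,$ the supremum in \eqref{eq:LP} is attained. A maximiser has mass $1,$ since otherwise it could be scaled up. Theorem~\ref{thm:reduce} then gives Statement (1).

Let $m$ be as in Statement (2), so that $J_m\ge c^*h.$ Its support is infinite, since otherwise $J_m$ would decay exponentially. We next construct a dual solution. Let
\[
c_n=\max_{m'\in\cM}\ \min_{1/n\le\Delta\le n}J_{m'}(\Delta)/h(\Delta).
\]
By compactness, $c_n\downarrow c^*.$ For a probability measure $\nu$ on $(0,\infty),$ put
\[
\Psi_\nu(\tau)=\int\tau\beta(\Delta\tau)(1+\Delta)^2\,\nu(d\Delta).
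\]
The minimax theorem for separately continuous bilinear functions on compact convex sets \cite{Sion} gives a probability measure $\nu_n$ on $[1/n,n]$ with $\Psi_{\nu_n}\le c_n$ everywhere. Taking $\tau=1/x$ shows that
\[
\int_{(0,x]}(1+\Delta)^2\,\nu_n(d\Delta)\le Cx,\qquad C=c_1/\beta(1).
\]
Hence $\nu_n((0,x])\le Cx$ and, by summing over dyadic intervals, $\nu_n((x,\infty))\le4C/x.$ So a subsequence converges weakly to a probability measure $\nu$ on $(0,\infty),$ and $\Psi_\nu\le c^*.$ Now
\[
c^*\le\int\frac{J_m}h\,d\nu=\int\Psi_\nu\,dm\le c^*.
\]
Thus $\nu$ is carried by $\{J_m=c^*h\},$ and $m$ is carried by $\{\Psi_\nu=c^*\}.$

By Theorem~\ref{thm:lower} and \eqref{eq:fisher}, the analytic functions $J_m$ and $c^*h$ have different integrals. They therefore agree on at most a countable set, and $\nu$ is purely atomic. By \eqref{eq:analytic}, $\Psi_\nu$ is analytic as well. It only remains to rule out $\Psi_\nu\equiv c^*.$

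Suppose that this holds, and let $\ell(\tau)=\int\Delta(1+\Delta)^2e^{-\Delta\tau}\nu(d\Delta).$ Expanding $\beta$ in a geometric series gives $\sum_{n\ge1}\ell(n\tau)=c^*/\tau^2.$ In particular, $0\le\ell(\tau)\le c^*/\tau^2,$ so M\"obius inversion converges absolutely. It gives $\ell(\tau)=c^*/(\zeta(2)\tau^2).$ By uniqueness of Laplace transforms, $\nu$ has a density, which is a contradiction.
\end{proof}

\subsection{Comparison with Existing Estimators}
We finally show that neither the schedule nor the estimator of \cite{APT20} can be kept if one wants a gain above $1.$

First, consider Poisson accesses at any rate $q,$ with any estimator. This covers MLE and moment matching in the setup of \cite{APT20}. Since $\beta\le1$ and $\int_0^\infty y\beta(y)\,dy=2\zeta(3),$ the exponential law satisfies
\[
J_m(\Delta)\le\min\{1/q,\ 2\zeta(3)q/\Delta^2\}.
\]
Letting $\Delta\to0$ and $\Delta\to\infty$ in $J_m\ge ch$ bounds the gain by $\min\{1/q,\,2\zeta(3)q\}.$ At the original rate $q=1,$ no estimator has a gain above $1.$ Even with the best $q,$ the gain is at most $\sqrt{2\zeta(3)}<1.551.$ Periodic accesses, as used for exploration in \cite{Upadhyay}, have no positive gain, because $J_m$ then decays exponentially.

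Next, consider iid intervals with any fixed law, but an estimator that sees only the bits. This covers the LLN, SA and momentum estimators of \cite{APT20,APT22} for all choices of their deterministic tuning sequences. The bits are iid with mean $\mu(\Delta)=1-L(\Delta),$ which increases from $0$ to $1.$ The central limit theorem for Bernoulli variables gives \eqref{eq:test} with $\omega=(\mu')^2/(\mu(1-\mu)).$ The argument following \eqref{eq:test} then gives $v\ge1/\omega$ almost everywhere. But
\[
\int_0^\infty\sqrt{\omega(\Delta)}\,d\Delta=\pi=\int_0^\infty\frac{d\Delta}{\sqrt{v_{\rm LLN}(\Delta)}}.
\]
So the gain is again at most $1.$

\section{Conclusion and Future work}\label{sec:end}
Among open-loop schemes, the LLN estimator of \cite{APT20} can be improved at all change rates simultaneously by a factor of $1.6449340668\ldots$ in the asymptotic number of accesses, and by no more. An explicit schedule achieves this factor to ten decimal places. A zero of the zeta function keeps the factor strictly below $\pi^2/6$ and makes the optimal iid schedules discrete.

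We have not determined the size of $\pi^2/6-c^*$ between our two bounds, nor the atoms of an optimal schedule. Our results are asymptotic in $k$ for each fixed $\Delta,$ and finite-sample versions would be useful. They concern estimation alone, so one may also ask for the best gain when the copy has to stay reasonably fresh during the measurements. Finally, schedules that react to past observations are not covered by our lower bound. It would be interesting to know how the gain grows with the amount of feedback allowed.

\end{document}
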